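\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,square,semicolon]{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Joint Identifiability for Dynamic Latent Space
Models of Inhomogeneous Poisson Network Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider network event models in which the log intensity of a dyad is the
sum of two node activities minus a squared distance between moving points in
the plane. Jian, Cao and Ward showed that, with at least seven nodes and under
non-degeneracy conditions, the intensities determine the activities and, up to
axis reflections, the anchored trajectories. We give a shorter, self-contained
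proof of their full statement. Each activity is identified directly, from the
fact that any four points in the plane are affinely dependent. The argument
also works under a weaker collinearity condition, and positive definiteness of
the Fisher information follows as a corollary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two actors in a network may interact often because they are close, or because
one of them interacts often with everybody. Latent space models
\citep{hoff2002} describe the first effect by positions, and node effects
\citep{krivitsky2009} describe the second. A fitted map can be interpreted only
if the distribution of the data tells the two apart.

A recent example is the dynamic latent space Poisson process (DLS-PP) of
\citet{jian2026}, developed for diplomatic event data. Events between nodes $i$
and $j$ arrive with intensity given by
\begin{equation}
\label{eq:model}
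  \log\lambda_{ij}(t)=\beta_i+\beta_j-\|z_i(t)-z_j(t)\|^2,\qquad i\neq j,
\end{equation}
for activities $\beta_i\in\mathbb{R}$ and positions $z_i(t)\in\mathbb{R}^2$.
If \eqref{eq:model} were available for $i=j$, it would reveal $\beta_i$ at
once. The difficulty is that the diagonal is never observed. The main
theoretical result of \citet[Proposition~3.3]{jian2026} is that activities and
trajectories are nevertheless jointly identifiable for non-degenerate
configurations of $n\ge7$ nodes.

Their proof identifies the activities in four stages. A rank bound on centered
Gram matrices shows that two equivalent parameter values differ in at most four
activities. The remaining nodes are then matched by an isometry of the plane.
One expansion of the distances shows that the activity of the anchor node is
unchanged, and a second handles the other exceptional nodes.

Missing diagonals have a longer history. Squared distances with additive node
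terms appear in the extended Euclidean scaling model of \citet{winsberg1989}.
For the inner-product form of the static model,
\citet[Proposition~1]{tian2026} obtain identifiability outside a null set of
parameters, with $n\ge9$ in the planar case. Closest in method to our proof is
the row deletion theorem of factor analysis
\citep[Theorem~5.1]{anderson1956}, which recovers a missing diagonal entry from
two disjoint full-rank sets of other rows. We borrow this use of two disjoint
sets. Applied directly to the log intensities, whose completed matrix typically
has rank four, it would need nine nodes and a condition involving the
activities. We instead sum the squared distances against weights that add up to
zero, a classical device of distance geometry \citep{schoenberg1938}, after
which two triangles suffice.

We make three contributions.
\begin{enumerate}
\item \textbf{A one-step identification of the activities.} One weighted sum
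over four nodes replaces the four stages above. It uses no rank bound, isometry
or anchor, and it treats all nodes alike. The same sum over six nodes gives the
unconditional bound of four on the number of differing activities.
\item \textbf{Fisher information as a corollary.} We deduce its positive
definiteness from joint identifiability by the deaveraging device of rigidity
theory \citep[see][Theorem~2.11]{izmestiev2017}.
\item \textbf{Sharp conditions.} For $n\ge7$ distinct positions at a single
time, we determine exactly when the activities are identified. We also show
that six nodes do not suffice.
\end{enumerate}

Section~\ref{sec:model} recalls the model, Section~\ref{sec:ident} states the
results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs}
contains the proofs, none of which relies on a cited result.

\section{The dynamic latent space model}
\label{sec:model}

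\subsection{Notation and intensity model}

Let $V=\{1,\dots,n\}$. Each pair of distinct nodes carries an independent
Poisson process on $[0,T]$ with intensity \eqref{eq:model}. We write
$z_i(t)=(x_i(t),y_i(t))^\top$ and $d_{ij}(t)=\|z_i(t)-z_j(t)\|$. The
$n\times2$ matrix $\mathbf{Z}(t)$ has rows $z_i(t)^\top$ and columns
$\mathbf{x}(t)$ and $\mathbf{y}(t)$. A star marks the quantities belonging to a
second parameter value.

\subsection{Anchored parameterization}

The trajectories are $\mathbf{x}(t)=\mathbf{C}_x\bm\phi(t)$ and
$\mathbf{y}(t)=\mathbf{C}_y\bm\phi(t)$, where $\bm\phi(t)\in\mathbb{R}^K$ lists
a cubic B-spline basis on $[0,T]$. The basis functions are continuous, are
linearly independent and sum to one. Let $\mathcal{C}_0$ be the linear space of
coefficient arrays $\mathbf{c}=(\mathbf{C}_x,\mathbf{C}_y)$ for which
\begin{equation}
\label{eq:anchor}
  z_1(t)\equiv\bm0,\qquad y_2(t)\equiv0 .
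\end{equation}
The Klein four-group $\mathbb{V}_4$ acts on $\mathcal{C}_0\times\mathbb{R}^n$ by
\[
  (\mathbf{C}_x,\mathbf{C}_y,\bm\beta)\longmapsto
  (\varepsilon_1\mathbf{C}_x,\varepsilon_2\mathbf{C}_y,\bm\beta),
  \qquad \varepsilon_1,\varepsilon_2\in\{-1,1\}.
\]
This action preserves all intensities, so identification up to $\mathbb{V}_4$
is the most one can ask for.

\section{Identifiability}
\label{sec:ident}

The law of the events determines the mean counts $\int_0^t\lambda_{ij}(s)\,ds$,
and hence the continuous functions $\lambda_{ij}$. It remains to recover the
parameters from the intensities.

We call a set of nodes \emph{collinear} at a given time if some line contains
all their positions, which need not be distinct. A \emph{triangle} is a set of
three nodes that is not collinear, and every non-collinear set contains one.
The conditions of \citet{jian2026} are as follows.
\begin{enumerate}
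\item[(A1)] $\min_{t\in[0,T]}|x_2(t)|>0$.
\item[(A2)] $\min_{t\in[0,T]}\max_{i>2}|y_i(t)|>0$.
\item[(A3)] There is a time $t^\dagger$ at which no $n-4$ nodes are collinear.
\end{enumerate}
These are only ever imposed on the unstarred parameter.

\subsection{Identifiability of the trajectories}

Once the distances are known, the anchors leave only two signs undetermined.
This routine step is contained in Proposition~3.1 of \citet{jian2026}. We
reprove it in coordinates, keeping their continuity argument.

\begin{proposition}
\label{prop:traj}
Let $\mathbf{c},\mathbf{c}^*\in\mathcal{C}_0$ have the same distances at all
times. Under (A1) and (A2),
$\mathbf{c}^*=(\varepsilon_1\mathbf{C}_x,\varepsilon_2\mathbf{C}_y)$ for some
$\varepsilon_1,\varepsilon_2\in\{-1,1\}$.
\end{proposition}

\subsection{Joint identifiability}

Put $\bm a=\bm\beta^*-\bm\beta$. Two parameter values have the same intensities
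at time $t$ exactly when
\begin{equation}
\label{eq:shift}
  d^*_{ij}(t)^2-d_{ij}(t)^2=a_i+a_j\qquad\text{for all } i\neq j .
\end{equation}
Let $\mathbf{Q}=\mathbf{I}_n-n^{-1}\bm1\bm1^\top$,
$\mathbf{D}(t)=[d_{ij}(t)^2]$ and
$\mathbf{G}(t)=-\frac12\mathbf{Q}\mathbf{D}(t)\mathbf{Q}$. These matrices are
needed only to state part (i) of the main result.

\begin{proposition}[{\citealp[Proposition~3.3]{jian2026}}]
\label{prop:joint}
Let $n\ge7$, and let $(\mathbf{c},\bm\beta)$ and $(\mathbf{c}^*,\bm\beta^*)$ in
$\mathcal{C}_0\times\mathbb{R}^n$ have the same intensities on $[0,T]$.
\begin{enumerate}
\item[(i)] For every $t$ we have
$\mathbf{G}^*(t)-\mathbf{G}(t)=\mathbf{Q}\diag(\bm a)\mathbf{Q}$, and this
matrix has rank at most four. At most four entries of $\bm a$ are nonzero.
\item[(ii)] Condition (A3) implies $\bm\beta^*=\bm\beta$. Conditions (A1)--(A3)
imply that the two parameter values lie in the same $\mathbb{V}_4$-orbit.
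\end{enumerate}
\end{proposition}

The idea for (ii) is to take a node $k$ together with a triangle, and to weight
these four nodes by an affine dependence $\mathbf{u}$ of their \emph{starred}
positions. By \eqref{eq:shift}, the product $a_ju_j$ is then an affine function
of the \emph{unstarred} position $z_j$. This function vanishes at the other
$n-4$ nodes, so by (A3) it vanishes everywhere, and in particular at $k$.

Injectivity of a map does not in general imply injectivity of its differential.
Here it does, because \eqref{eq:model} is quadratic in the parameters.

\begin{proposition}[{\citealp[Proposition~3.4]{jian2026}}]
\label{prop:fisher}
Let $n\ge7$, and let $\theta=(\mathbf{c},\bm\beta)$ satisfy (A1)--(A3). With
derivatives taken in $\mathcal{C}_0\times\mathbb{R}^n$, the differential of the
log intensities at $\theta$ is injective, and
\[
  \mathcal{I}(\theta)=\sum_{i<j}\int_0^T\nabla\log\lambda_{ij}(t)\,
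  \nabla\log\lambda_{ij}(t)^\top\lambda_{ij}(t)\,dt\;\succ\;\bm0 .
\]
\end{proposition}

The original proof linearizes the model and asserts, without a derivation, that
every solution of the linearized equations is an infinitesimal rotation. Our
proof does not need that step.

\subsection{Sharpness of the conditions}

The proof of Proposition~\ref{prop:joint} uses (A3) only through the following
consequence, an affine form of the row deletion property of
\citet{anderson1956}.
\begin{enumerate}
\item[(A3$'$)] There is a time $t^\dagger$ at which, for every $k\in V$, the
set $V\setminus\{k\}$ contains two disjoint triangles.
\end{enumerate}

\begin{proposition}
\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Propositions~\ref{prop:joint} and~\ref{prop:fisher} hold with
(A3$'$) in place of (A3).
\item[(ii)] Let $n\ge7$ and fix a time at which $z_1,\dots,z_n$ are distinct.
If no $n-2$ nodes are collinear, then (A3$'$) holds at that time, and
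\eqref{eq:shift} forces $\bm a=\bm0$. Otherwise some planar configuration
$z^*_1,\dots,z^*_n$ satisfies \eqref{eq:shift} at that time with
$\bm a\neq\bm0$.
\item[(iii)] For $n=6$ there are two parameter values with the same intensities
that differ in all six activities, although (A1) and (A2) hold and no three
nodes are ever collinear.
\end{enumerate}
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

In the DLS-PP model, activity is separated from geometry at a single time by
one affine dependence per node. Anchoring and continuity serve only to fix the
coordinate frame afterwards. The separation argument is not special to the
plane. In $\mathbb{R}^d$ it applies with triangles replaced by affinely
independent sets of $d+1$ nodes and lines by hyperplanes, so it identifies the
activities of any $n\ge2d+3$ nodes in general position. We have not determined
how far motion over time can compensate for the failure of (A3$'$).

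{\small
\paragraph*{AI Usage Disclosure.}
This paper, including its proofs, was written by Claude, an AI model made by
Anthropic.\par}

\appendix
\section{Proofs for Section~\ref{sec:ident}}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:traj}}

\begin{proof}
Fix $t$. Since $z_1=\bm0$, we have $2z_i^\top z_j=d_{1i}^2+d_{1j}^2-d_{ij}^2$,
and likewise with stars. Hence
\[
  x_i^*x_j^*+y_i^*y_j^*=x_ix_j+y_iy_j\qquad\text{for all } i,j .
\]
Recall that $y_2=y_2^*=0$ and $x_2\ne0$. Taking $i=j=2$ gives
$x_2^*=\varepsilon_1x_2$ with $\varepsilon_1=\pm1$, and then taking $j=2$ gives
$\mathbf{x}^*=\varepsilon_1\mathbf{x}$. What remains is $y_i^*y_j^*=y_iy_j$, so
$\mathbf{y}^*=\varepsilon_2\mathbf{y}$ with $\varepsilon_2=\pm1$. By (A1) and
(A2), the signs $\varepsilon_1=x_2^*/x_2$ and
$\varepsilon_2=\mathbf{y}^\top\mathbf{y}^*/\|\mathbf{y}\|^2$ are continuous in
$t$, hence constant. The claim follows by linear independence of the basis.
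\end{proof}

\subsection{Proof of Proposition~\ref{prop:joint}}

\begin{proof}
Fix $t$. With the diagonal included, \eqref{eq:shift} reads
\begin{equation}
\label{eq:full}
  \|z_i^*-z_j^*\|^2-\|z_i-z_j\|^2=a_i+a_j-2a_j\delta_{ij},\qquad i,j\in V,
\end{equation}
where $\delta_{ij}$ is the Kronecker delta. Given weights
$\mathbf{u}\in\mathbb{R}^n$ with $\sum_iu_i=0$, put $p=\sum_iu_iz_i$ and
$p^*=\sum_iu_iz_i^*$. Expand the squares in \eqref{eq:full}, multiply by $u_i$
and sum over $i$. The terms that depend on $j$ alone drop out, leaving
\begin{equation}
\label{eq:key}
  a_ju_j=p^{*\top}z_j^*-p^\top z_j+\gamma\qquad\text{for all } j\in V,
\end{equation}
where $\gamma=\frac12\sum_iu_i(a_i+\|z_i\|^2-\|z_i^*\|^2)$ does not depend on
$j$. Parts (i) and (ii) use this identity independently of each other.

(i) Multiplying the matrix equation \eqref{eq:full} by $\mathbf{Q}$ on both
sides removes $a_i+a_j$, because $\mathbf{Q}\bm1=\bm0$. Thus
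$\mathbf{G}^*-\mathbf{G}=\mathbf{Q}\diag(\bm a)\mathbf{Q}$. For the same reason
$\mathbf{G}=\mathbf{Q}\mathbf{Z}\mathbf{Z}^\top\mathbf{Q}$, and likewise with
stars, so $\rank(\mathbf{G}^*-\mathbf{G})\le2+2$.

Suppose that five nodes have $a_j\ne0$, and add any sixth node. The five linear
equations $\sum_iu_i=0$, $p=p^*=\bm0$ have a solution $\mathbf{u}\neq\bm0$
supported on these six nodes. By \eqref{eq:key}, $a_ju_j=\gamma$ for all $j$,
and a seventh node shows that $\gamma=0$. So $\mathbf{u}$ vanishes at the five
nodes and, having sum zero, at the sixth. This is a contradiction.

(ii) Take $t=t^\dagger$ and any node $k$. By (A3), there is a triangle
$A\subset V\setminus\{k\}$, and the $n-4$ nodes outside $A\cup\{k\}$ are not
collinear. The three linear equations $\sum_iu_i=0$, $p^*=\bm0$ have a solution
$\mathbf{u}\neq\bm0$ supported on the four nodes of $A\cup\{k\}$. At every node
$j$ outside this set, \eqref{eq:key} gives $p^\top z_j=\gamma$. These nodes are
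not collinear, so $p=\bm0$ and $\gamma=0$, and \eqref{eq:key} at $j=k$ becomes
\[
  a_ku_k=0 .
\]
If $u_k$ were zero, then $\sum_{i\in A}u_i=0$ and $\sum_{i\in A}u_iz_i=p=\bm0$
would make the triangle $A$ collinear. Hence $a_k=0$.

Thus $\bm\beta^*=\bm\beta$, and by \eqref{eq:shift} the distances agree at all
times. Under (A1) and (A2), Proposition~\ref{prop:traj} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fisher}}

\begin{proof}
Let $v\in\mathcal{C}_0\times\mathbb{R}^n$ be in the kernel of the differential.
Each log intensity is a quadratic polynomial in $\theta$, so for every $s>0$,
\[
  \log\lambda_{ij}(t;\theta+sv)-\log\lambda_{ij}(t;\theta-sv)
  =2s\,v^\top\nabla\log\lambda_{ij}(t;\theta)=0 .
\]
Conditions (A1)--(A3) are open in $\theta$, because the basis is bounded and a
triangle remains a triangle under small perturbations. For small $s$,
Proposition~\ref{prop:joint} therefore gives $\theta+sv=\sigma_s(\theta-sv)$
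with $\sigma_s\in\mathbb{V}_4$, whence $\|\sigma_s\theta-\theta\|\le2s\|v\|$ in
the Euclidean norm. The four images of $\theta$ are distinct, since
$\mathbf{C}_x\ne\bm0$ by (A1) and $\mathbf{C}_y\neq\bm0$ by (A2). So $\sigma_s$
is the identity for small $s$, and $v=0$.

Consequently, for $v\neq0$ one of the continuous functions
$v^\top\nabla\log\lambda_{ij}(\cdot)$ is not identically zero. Since
$\lambda_{ij}>0$, this gives $v^\top\mathcal{I}(\theta)v>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
(i) In the proof of Proposition~\ref{prop:joint}(ii), let $A$ be one of the two
triangles in $V\setminus\{k\}$. The other shows that the nodes outside
$A\cup\{k\}$ are not collinear, which is all that was used. Condition (A3$'$)
is open, so the proof of Proposition~\ref{prop:fisher} also applies.

(ii) Suppose that no $n-2$ nodes are collinear, and fix $k$. Every line misses
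at least two nodes of $V\setminus\{k\}$. Choose a triangle $A$ in this set, and
let $B$ consist of its other $n-4\ge3$ nodes. If $B$ is not collinear, it
contains the second triangle. If $B$ lies on a line $L$, write $A=\{i,j,l\}$
with $z_i,z_j\notin L$. The line through $z_j$ and $z_l$ meets $L$ at most
once, so it misses some node $m\in B$. Then $\{j,l,m\}$ is a triangle, and $i$
forms a disjoint triangle with any two nodes of $B\setminus\{m\}$. Thus (A3$'$)
holds, and the argument in (i), which involves only this one time, gives
$\bm a=\bm0$.

Suppose instead that all nodes other than $i$ and $j$ lie on a line, and use
Cartesian coordinates with this line as the $x$-axis. Set
$(y_i^*,y_j^*)=(2y_i,y_j/2)$, or $(y_i^*,y_j^*)=(1,0)$ if $y_i=y_j=0$, and keep
all other coordinates. The products $y_ly_m$ with $l\neq m$ are unchanged. So
\eqref{eq:shift} holds with $a_l=(y_l^*)^2-y_l^2$, and $\bm a\neq\bm0$.

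(iii) For $j=1,\dots,6$, place $z_j$ at polar angle $j\pi/3$, with radius $1$
for odd $j$ and $\sqrt3$ for even $j$. Define $z_j^*$ by exchanging the two
radii. Since $\sqrt3/2<1$, both hexagons are strictly convex, so neither has
three collinear vertices. Distances between nodes of opposite parity are
unchanged. Squared distances go from $3$ to $9$ between odd nodes, and from $9$
to $3$ between even nodes. Thus \eqref{eq:shift} holds with $a_j=3(-1)^{j+1}$.
Move each hexagon rigidly so that \eqref{eq:anchor} holds, keep it fixed in
time, and take $\bm\beta=\bm0$ and $\bm\beta^*=\bm a$. Conditions (A1) and (A2)
hold because nodes $1,2,3$ form a triangle.
\end{proof}

\end{document}
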